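\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\def\R{{\mathbb R}}
\def\e{\varepsilon}
\def\p{\partial}
\DeclareMathOperator{\ch}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\pr}{pr}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Acyclic Minimizer Sets and the Tilts that Detect Convexity]{Acyclic Minimizer Sets and the Tilts that Detect Convexity in Locally Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ruf and Schmidt showed, under compactness and growth assumptions, that a function $f$ on a locally convex space whose tilts $f-p$ have at most one minimizer equals $f^{**}$ wherever $f^{**}$ has a subgradient. We show that $f=f^{**}$ everywhere, that it suffices for the minimizer sets to be acyclic, and that this has to be checked only for $p$ in a set meeting every d.c.\ surface of finite codimension. The last condition is optimal: it characterizes the sets of tilts that detect convexity, of which the dense convex sets of Saint Raymond and of Correa, Hantoute and P\'erez-Aros are examples. The proof rests on a structure result. Near every tilt with a non-convex minimizer set lies a d.c.\ surface, of some finite codimension $n$, along which all minimizer sets have cohomology in degree $n-1$.
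\end{abstract}

\maketitle

\section{Introduction}

A function $f$ can be far from convex although the tilted problem
\begin{equation} \label{eq:problem}
	\min_{x \in X} f(x) - \langle p, x \rangle
\end{equation}
has a unique solution for nearly all $p \in X'$. If $\pi$ is an orthogonal projection of rank $n \ge 1$ in a Hilbert space and
\begin{equation} \label{eq:model}
	f(x) = \left( \| \pi x \|^2 - 1 \right)^2 + \| x - \pi x \|^2,
\end{equation}
then uniqueness fails only on the subspace $\{ \pi p = 0 \}$ of codimension $n$, where the solutions form an $(n-1)$-sphere. Thus one may ask how many tilts must be inspected, and what must be known about their minimizers, before $f$ can be declared convex. We answer by showing that, under compactness and growth conditions, every failure of convexity resembles (\ref{eq:model}).

Our point of departure is the main theorem of Ruf and Schmidt \cite[Thm.~1]{RS}. Let $X$ be a locally convex Hausdorff space and suppose that, for each $p \in \dom(\p f^*)$, the function $f-p$ has compact sublevel sets and $p$ is an algebraically interior point of $\dom(f^*)$. They prove that (\ref{eq:problem}) never has two solutions precisely when $f^{**}$ is essentially strictly convex and coincides with $f$ on $\dom(\p f^{**})$. In Banach spaces they deduce $f=f^{**}$. We obtain $f=f^{**}$ in every locally convex space, and from much less than uniqueness: it is enough that the solution sets be \emph{acyclic} for all $p$ in a set $D$ that \emph{meets every d.c.\ surface of finite codimension} (Theorem \ref{thm:main}). This condition on $D$ cannot be weakened. For functions with finite and Mackey continuous conjugate, it is necessary and sufficient for the criterion to be valid. If $X$ is metrizable, it remains necessary even when unique solvability is assumed for all $p \in D$ (Theorem \ref{thm:exact}).

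Two lemmas carry the argument. The first produces a surface of tilts with non-acyclic minimizer sets from a single non-convex minimizer set. Its proof looks at the least dimension $n$ in which some nearby minimizer set has a non-convex linear image. In this dimension the only possible defect is a cavity inside a convex body, and a cavity survives along a surface of codimension $n$. The second lemma constructs a non-convex function whose non-convex minimizer sets all occur on a prescribed surface.

The closest earlier results known to us are the following. Volle and Hiriart-Urruty \cite{VH} treated uniqueness for all tilts in reflexive spaces. Saint Raymond \cite{SR} proved that a function on a Banach space, all of whose tilts have weakly compact sublevel sets, is convex if the solution sets of (\ref{eq:problem}) are convex for $p$ in a dense convex set. Correa, Hantoute and P\'erez-Aros \cite{CHP} extended this to locally convex spaces and to functions whose conjugate is Mackey continuous at some point. The envelope formula in Theorem \ref{thm:main}\,(iii) goes back to them; see also their Br{\o}ndsted--Rockafellar theorem \cite{CHP2}. Dense convex sets of parameters likewise appear in the multiplicity theorems of Tsar'kov \cite{Ts} and Ricceri \cite{Ri}. Acyclicity is a classical substitute for uniqueness in the study of support sets \cite{Ko} and of nearest points in boundedly compact sets \cite{Vl}.

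D.c.\ surfaces entered convex analysis through Zaj\'i\v{c}ek \cite{Za}, who used them to cover the singular sets of convex functions. We borrow his way of writing such a surface in terms of partial conjugates. A converse for hypersurfaces in $\R^d$ is due to Pavlica \cite{Pa}. Lipschitz arcs and Lipschitz images \emph{inside} singular sets were found in \cite{WF, AC}, and our use of the proximal map is in the spirit of these papers. For distance functions in finite dimensions, Miura and Tanaka \cite{MT} found d.c.\ hypersurfaces through generic singular points, and d.c.\ surfaces of higher codimension through certain special ones. Our surface need not pass through the given point, but it exists in any dimension and whatever the shape of the non-convex minimizer set. At the end of the paper we recover the criteria of \cite{SR, CHP, RS}.
\\

\textit{Remark on notation:}
$X$ is a real locally convex Hausdorff space with dual $X'$. Metrizability and completeness of $X$ refer to its given topology. \emph{All other topological notions in $X$ refer to the weak topology}; this only weakens compactness assumptions. A function $f \colon X \to (-\infty,\infty]$ is proper if it is somewhere finite, and inf-compact if $\{f \le r\}$ is compact for all $r \in \R$. For proper $f$ we write $Mf(p)$ for the solution set of (\ref{eq:problem}) and $\dom Mf = \{ p : Mf(p) \ne \emptyset \}$. Always $Mf(p) \subset \p f^*(p) \subset X$, with equality if $f = f^{**}$. A proper convex function is essentially strictly convex if it is strictly convex on the convex subsets of $\dom(\p f)$. For $Q \subset X'$ we put $\sigma_Q(x) = \sup_{q \in Q} \langle q,x \rangle$, and $\core Q$ is the set of all $p$ such that $Q-p$ contains a balanced absorbent set. The symbols $\ch$ and $\bd$ denote convex hull and boundary, $|\cdot|$ is the Euclidean norm and $t_+ = \max\{t,0\}$.

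We write $\tilde H^k$ for reduced \v{C}ech cohomology with coefficients in an arbitrary fixed non-zero abelian group. A non-empty compact set is acyclic if all these groups vanish. Singletons, compact convex sets and contractible compact sets are acyclic. We shall use Moreau's theorem \cite{Mo}: for $g$ proper, convex and lower semi-continuous, $g-p$ is inf-compact if and only if $g^*$ is finite and continuous at $p$ in the Mackey topology of $X'$.

\section{Surfaces of Non-Convexity}

Our basic assumption on $f$ is
\begin{equation} \label{eq:H}
	\begin{cases}
		f \text{ is proper and } f - p \text{ is inf-compact for at least one } p \in X'; \\
		\Omega := \core \dom(f^*) \ne \emptyset.
	\end{cases} \tag{H}
\end{equation}
Call a Hausdorff locally convex topology $\tau$ on $X'$ \emph{adapted} to $f$ if $f^*$ is finite and $\tau$-continuous at some point. Then $\Omega$ is the $\tau$-interior of $\dom(f^*)$, and $f^*$ is $\tau$-continuous on $\Omega$. Under (\ref{eq:H}) the strong topology is always adapted. Indeed, for $p \in \Omega$ the set $\{ h : f^*(p \pm h) \le f^*(p)+1 \}$ is convex, symmetric, absorbent and weak$^*$ closed, hence a strong neighbourhood of $0$.

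Let $n \ge 1$, let $T \colon \R^n \to X'$ be linear and injective, and let $W$ be a $\tau$-closed complement of $T\R^n$, so that $X' = W \oplus T\R^n$ topologically. A \emph{d.c.\ surface of codimension $n$} in $(X',\tau)$ is a set
\begin{equation} \label{eq:surface}
	\Sigma = \{ w + T\gamma(w) : w \in U \},
\end{equation}
where $U$ is a non-empty open convex subset of $W$ and each component of $\gamma \colon U \to \R^n$ is a difference of two continuous convex functions. All our surfaces have finite codimension. Translates of d.c.\ surfaces are d.c.\ surfaces, and if $\dim X = n$, those of codimension $n$ are the points.

We first record some standard properties of $Mf$ in the generality needed here.

\begin{proposition} \label{prop:basic}
	Let $f$ satisfy \textup{(\ref{eq:H})}, let $\tau$ be adapted to $f$ and let $p \in \Omega$.
	\begin{enumerate}[label = \textup{(\roman*)}]
		\item $f-p$ is inf-compact. In particular, $Mf(p)$ is non-empty and compact.
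		\item Each open set containing $Mf(p)$ contains $Mf(q)$ for all $q$ in a $\tau$-neighbourhood of $p$.
		\item The directional derivative of $f^*$ is $(f^*)'(p;h) = \max_{x \in Mf(p)} \langle h,x \rangle$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	(i): Let $f-p_*$ be inf-compact. Then $f$ is lower semi-continuous. Write $p = (1-t)p_* + tq$ with $0<t<1$ and $q \in \dom(f^*)$. The claim follows from $f - p \ge (1-t)(f-p_*) - t f^*(q)$.

	(ii): Let $q_\alpha \to p$ be a net and $x_\alpha \in Mf(q_\alpha)$. The Fenchel--Young inequality at $2q_\alpha - p$ gives
	$$
	f(x_\alpha) - \langle p, x_\alpha \rangle \le f^*(2q_\alpha - p) - 2 f^*(q_\alpha) \to - f^*(p).
	$$
	So $x_\alpha$ is a minimizing net for $f-p$. By (i) it has a cluster point in $Mf(p)$, which proves (ii).

	(iii): For small $t>0$ pick $x_t \in Mf(p+th)$. Since $Mf \subset \p f^*$,
	$$
	\max_{x \in Mf(p)} \langle h,x \rangle \le (f^*)'(p;h) \le \frac{f^*(p+th)-f^*(p)}{t} \le \langle h, x_t \rangle .
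	$$
	As just seen, $x_t$ has a cluster point in $Mf(p)$ for $t \downarrow 0$.
\end{proof}

Let $\pi \colon X \to \R^n$ be linear and continuous with adjoint $T \colon \R^n \to X'$, and put $v(a) = f^*(p+Ta)$. Comparing support functions, we get from (iii)
\begin{equation} \label{eq:partial}
	\p v(a) = \ch \pi \big( Mf(p+Ta) \big) \qquad \text{whenever } p + Ta \in \Omega.
\end{equation}
Here is the structure result.

\begin{lemma} \label{lem:structure}
	Let $f$ satisfy \textup{(\ref{eq:H})} and let $\tau$ be adapted to $f$. Let $O \subset \Omega$ be $\tau$-open and suppose that $Mf(p)$ is not convex for some $p \in O$. Then there are $n \ge 1$, a d.c.\ surface $\Sigma \subset O$ of codimension $n$, a continuous linear map $\pi \colon X \to \R^n$ and a ball $B \subset \R^n$ such that for every $p \in \Sigma$:
	\begin{enumerate}[label = \textup{(\roman*)}]
		\item $\pi(Mf(p))$ misses $B$, but contains the boundary of a convex body containing $B$;
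		\item $\tilde H^{n-1}(Mf(p)) \ne 0$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	If $x \in \ch Mf(p) \setminus Mf(p)$, then some weak neighbourhood of $x$ misses $Mf(p)$. Hence $Mf(p)$ has a non-convex image under a continuous linear map of finite rank. Let $n \ge 1$ be the \emph{least} integer for which there are $p_0 \in O$ and a continuous linear $\pi \colon X \to \R^n$ with $\pi(Mf(p_0))$ not convex. Fix such $p_0$ and $\pi$. After tilting $f$ we may assume $p_0=0$. Let $T$ be the adjoint of $\pi$, and consider for $p \in O$ the compact sets
	$$
	A(p) = \pi(Mf(p)), \qquad F(p) = \ch A(p).
	$$

	\textit{Step 1: If $p \in O$ and $F(p)$ has empty interior, then $A(p)=F(p)$.} In this case $F(p)$ lies in a hyperplane. Take a linear map $\R^n \to \R^{n-1}$ that is injective on this hyperplane. The image of $A(p)$ is convex by minimality of $n$, so $A(p)$ is convex. In particular $F(0)$ has interior points. Thus $\pi$ is onto and $T$ is injective.

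	\textit{Step 2: $\bd F(p) \subset A(p)$ for all $p \in O$.} The function $v(a) = f^*(p+Ta)$ is proper, convex and lower semi-continuous on $\R^n$. Its proximal map $J = (\mathrm{id} + \p v)^{-1} \colon \R^n \to \R^n$ is continuous \cite[\S 31]{Ro}, and $J^{-1}(0) = F(p)$ by (\ref{eq:partial}). By monotonicity, the sets $\p v(a)$ have pairwise disjoint interiors. So only countably many of them have interior points.

	Let $\xi \in \bd F(p)$. On each ball about $\xi$ the map $J$ is not constant, and therefore takes uncountably many values. We can thus find $z_j \to \xi$ such that $\p v(a_j)$ has empty interior for $a_j = J(z_j)$. As $a_j \to J(\xi) = 0$, Step 1 and (\ref{eq:partial}) yield
	$$
	z_j - a_j \in \p v(a_j) = F(p+Ta_j) = A(p+Ta_j)
	$$
	for large $j$. Proposition \ref{prop:basic}\,(ii) now gives $\xi \in A(p)$.

	\textit{Step 3: The surface.} By Step 2, the non-empty set $F(0) \setminus A(0)$ is open. Let $B$ be a closed ball in it, with centre $\xi_0$ and radius $r>0$. By Proposition \ref{prop:basic}\,(ii), there is a $\tau$-neighbourhood $N \subset O$ of $0$ such that $A(p) \cap B = \emptyset$ for $p \in N$. For such $p$ the connected set $B$ misses $\bd F(p)$ by Step 2. Consequently
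	\begin{equation} \label{eq:all}
		p \in N, \ \xi_0 \in F(p) \implies B \subset F(p).
	\end{equation}
	Let $W$ be a $\tau$-closed complement of $T\R^n$. Choose $\delta>0$ and an open convex neighbourhood $U$ of $0$ in $W$ with $w + Ta \in N$ for $w \in U$ and $|a| \le \delta$. From $B \subset F(0)$ and (\ref{eq:partial}) we get $f^*(Ta) - \xi_0 \cdot a \ge f^*(0) + r|a|$. By continuity of $f^*$ and compactness of the sphere, we may shrink $U$ so that
	\begin{equation} \label{eq:sphere}
		f^*(w+Ta) - \xi_0 \cdot a > f^*(w) \qquad \text{for } w \in U, \ |a| = \delta.
	\end{equation}
	For $\xi \in B$ define
	$$
	L_\xi(w) = \min_{|a| \le \delta} \big( f^*(w+Ta) - \xi \cdot a \big), \qquad w \in U.
	$$
	As a partial minimum of a continuous convex function over a compact convex set, $L_\xi$ is continuous and convex. Let $\gamma(w)$ be a minimizer for $\xi=\xi_0$ and put $p(w) = w + T\gamma(w) \in N$. By (\ref{eq:sphere}) we have $|\gamma(w)|<\delta$, so $\xi_0 \in F(p(w))$ by (\ref{eq:partial}). Then $B \subset F(p(w))$ by (\ref{eq:all}), which implies that $\gamma(w)$ is a minimizer for \emph{every} $\xi \in B$. With the unit vectors $e_i$ of $\R^n$ we obtain
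	$$
	\gamma_i = \frac{1}{r} \left( L_{\xi_0} - L_{\xi_0 + r e_i} \right), \qquad i = 1, \dots, n.
	$$
	Hence $\Sigma = \{ p(w) : w \in U \} \subset O$ is a d.c.\ surface. Assertion (i) holds with the convex body $F(p)$.

	\textit{Step 4: Cohomology.} Put $\nu(\xi) = (\xi-\xi_0)/|\xi-\xi_0|$ and fix $0 \ne \omega \in \tilde H^{n-1}(S^{n-1})$. Suppose that, for some $w \in U$, the pull-back of $\omega$ under $\nu \circ \pi \colon Mf(p(w)) \to S^{n-1}$ vanishes. For a finite-dimensional subspace $Z \subset W$ define
	$$
	\pi_Z \colon X \to \R^n \times Z', \qquad \pi_Z x = \big( \pi x, \langle \cdot, x \rangle|_Z \big),
	$$
	and let $\pr$ be the projection onto $\R^n$. The maps $\pi_Z$ separate points, so the compact set $Mf(p(w))$ is the inverse limit of its images under them. \v{C}ech cohomology turns inverse limits of compact Hausdorff spaces into direct limits \cite[Ch.~X, Thm.~3.1]{ES}. Therefore $(\nu \circ \pr)^* \omega$ vanishes on $\pi_Z(Mf(p(w)))$ for some $Z$. By the same theorem it vanishes on a compact neighbourhood $V \subset (\R^n \setminus \{\xi_0\}) \times Z'$ of this set.

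	The convex function $\ell(z) = L_{\xi_0}(w+z)$ is defined near $0$ in $Z$ and is differentiable on a dense subset of its domain. Since $p(\cdot)$ is continuous, Proposition \ref{prop:basic}\,(ii) provides a point $z$ of differentiability such that $q = p(w+z)$ satisfies $K := \pi_Z(Mf(q)) \subset V$. If $(\xi_0,\eta) \in \ch K$, then $Mf(q) \subset \p f^*(q)$ yields
	$$
	f^*(w+\tilde z+Ta) - \xi_0 \cdot a \ge \ell(z) + \eta(\tilde z-z) \qquad \text{for all } \tilde z \in Z, \ a \in \R^n,
	$$
	so that $\eta$ is the derivative of $\ell$ at $z$. Thus only one point of $\ch K$ lies over $\xi_0$. Because $\xi_0$ is interior to $F(q) = \pr(\ch K)$, this point is in the relative interior of $\ch K$ \cite[Thm.~6.6]{Ro}. It follows that $\pr$ is injective on the affine hull of $K$, and so maps $K$ homeomorphically onto $A(q)$. By Step 2, the inverse restricts to a continuous map $\iota \colon \bd F(q) \to V$. The composition $\nu \circ \pr \circ\, \iota$ factors through $V$ and therefore pulls $\omega$ back to $0$. But it is the radial homeomorphism $\bd F(q) \to S^{n-1}$. This contradiction proves (ii).
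\end{proof}

\textit{Remark:} If $L_{\xi_0}$ is G\^ateaux differentiable at $w$, the injectivity argument of Step 4 applies with $z=0$ and every $Z$, so $\pi$ is injective on $\ch Mf(p(w))$. Then $Mf(p(w))$ is itself an $n$-dimensional convex body from which a non-empty open part of the relative interior has been removed. If $X$ is a reflexive Banach space and $\tau$ is the norm topology, such $w$ are dense in $U$, because $W$ is an Asplund space.
\\

We turn to the converse. Call $f$ \emph{admissible} if it is proper and lower semi-continuous and $f^*$ is finite and Mackey continuous on all of $X'$. By Moreau's theorem, applied to $f^{**} \le f$, all tilts of an admissible function are inf-compact.

\begin{lemma} \label{lem:converse}
	Let $\Sigma \subset X'$ be a d.c.\ surface for the Mackey topology. There is a non-convex admissible function $f$ such that $Mf(p)$ is convex for all $p \notin \Sigma$. If $X$ is metrizable, $f$ can be chosen so that $Mf(p)$ is a singleton for all $p \notin \Sigma$.
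\end{lemma}

\begin{proof}
	We first build a convex function $u$ on $X'$ with a crease along a piece of $\Sigma$. We then raise $u^*$ on a set that no tilt outside the crease can reach.

	Write $\Sigma$ as in (\ref{eq:surface}), with $\gamma_i = g_i - h_i$ and $g_i,h_i$ continuous and convex. Translating $\Sigma$ amounts to tilting $f$, so we may assume $0 \in U$. We write $p=(a,w)$ for $Ta+w$ and let $\pi \colon X \to \R^n$ be the adjoint of $T$. There is a continuous seminorm $\rho$ on $W$ such that $\{ \rho \le 1 \} \subset U$ and all $g_i,h_i$ are $1$-Lipschitz for $\rho$ on $\{\rho \le 1\}$. By infimal convolution with $\rho$ we extend them from this set to convex $1$-Lipschitz functions on $W$, keeping the names $g_i$, $h_i$, $\gamma$. Then
	$$
	\Sigma_0 := \{ (\gamma(w),w) : \rho(w) \le 1 \} \subset \Sigma .
	$$
	We also put $b = (\rho-1)_+$.

	\textit{Step 1: Smoothing.} The convex set $K = \{ y \in \ker \pi : \langle \cdot,y \rangle \le \rho \text{ on } W \}$ is the polar of a Mackey neighbourhood of $0$ and hence compact. If $X$ is metrizable, $K$ carries a lower semi-continuous, strictly convex function $\theta \colon K \to [0,1]$. To see this, take continuous linear maps $R_1,R_2,\dots$ from $X$ into Banach spaces that together separate points. The closed span of $R_jK$ is weakly compactly generated and so has an equivalent strictly convex norm $\|\cdot\|_j$ \cite{AL}. Scale it to be at most $1$ on $R_jK$ and set $\theta(y) = \sum_j 2^{-j} \|R_j y\|_j^2$. If $X$ is not metrizable, set $\theta=0$.

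	For a convex $1$-Lipschitz function $h$ on $W$ and $s \ge 0$ let
	$$
	h^s(w) = \max_{y \in K} \big( \langle w,y \rangle - h^*(y) - s\theta(y) \big), \qquad h^*(y) = \sup_{w \in W} \big( \langle w,y \rangle - h(w) \big).
	$$
	This is jointly convex and continuous in $(w,s)$. Since $h$ has a subgradient in $K$ at every point, $h^0 = h$ and $h - s \le h^s \le h$. In the metrizable case the maximizer is unique for $s>0$. Then $h^s$ is G\^ateaux differentiable by Proposition \ref{prop:basic}\,(iii), applied to $h^*+s\theta$ extended by $\infty$ outside $K$.

	\textit{Step 2: The function $u$.} Put $\gamma_i^s = g_i^s - h_i^s$, $c^s = \sum_i (g_i^s + h_i^s)$ and
	\begin{align*}
		d_s(p) &= \big( |a - \gamma^s(w)|^2 + (b^s(w))_+^2 \big)^{1/2}, \\
		\Phi(p,s) &= \big( d_s(p)^2 + (14ns)^2 \big)^{1/2} + c^s(w) - 3ns .
	\end{align*}
	Note that $\{ d_0 = 0 \} = \Sigma_0$. The function $\Phi$ is jointly convex, being the supremum of
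	$$
	\xi \cdot a + \sum_{i=1}^n \big( (1-\xi_i) g_i^s(w) + (1+\xi_i) h_i^s(w) \big) + \beta b^s(w) + (14\lambda - 3) ns
	$$
	over $|\xi|^2 + \beta^2 + \lambda^2 \le 1$, $\beta \ge 0$. We have $|d_s - d_0| \le 2ns$ and $c^0 - 2ns \le c^s \le c^0$. The square root in $\Phi$ is at least $\frac12 d_s + 7ns$. Hence
	\begin{align}
		\Phi(p,s) &\ge c^0(w) + \tfrac12 d_0(p) + ns, \label{eq:lower} \\
		\Phi(p,s) &\le \Phi(p,0) - ns + O(s^2) \quad \text{as } s \downarrow 0, \text{ for fixed } p \notin \Sigma_0. \label{eq:upper}
	\end{align}
	With $k(w) = b^{1/4}(2w)$, that is, with $b$ smoothed at level $s = \frac14$, define
	$$
	u(p) = \min_{s \ge 0} \Phi(p,s) + k(w).
	$$
	The minimum is attained by (\ref{eq:lower}) and is a convex function of $p$. Moreover
	\begin{equation} \label{eq:crease}
		\tfrac12 d_0(p) \le u(p) - c^0(w) - k(w) \le d_0(p).
	\end{equation}
	So $u$ is finite, convex and locally bounded above. It is therefore Mackey continuous, $\p u(p) \subset X$ is never empty, and $u^{**}=u$. If $p \notin \Sigma_0$, the minimum is attained at some $s>0$ by (\ref{eq:upper}). For metrizable $X$, the G\^ateaux differentiable function $\Phi(\cdot,s)+k$ then touches $u$ from above at $p$, so that $\p u(p)$ is a singleton.

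	\textit{Step 3: The function $f$.} Let $p_1 = (\gamma(0),0)$ and $\ell(x) = \langle p_1,x \rangle - u(p_1) + \frac12$. Define
	$$
	f(x) =
	\begin{cases}
		\max \{ u^*(x), \ell(x) \} & \text{if } |\pi x| < \frac12, \\
		u^*(x) & \text{otherwise}.
	\end{cases}
	$$
	This function is proper, and it is lower semi-continuous because $\{|\pi x| < \frac12\}$ is open. We claim that $f(x)=u^*(x)$ whenever $x \in \p u(p)$ with $p = (a,w) \notin \Sigma_0$.

	If $\rho(w) \le 1$, then $a \ne \gamma(w)$, and (\ref{eq:crease}) gives
	$$
	\pi x \cdot (a - \gamma(w)) \ge u(a,w) - u(\gamma(w),w) \ge \tfrac12 |a - \gamma(w)| .
	$$
	Thus $|\pi x| \ge \frac12$. If $\rho(w) > 1$, we use the subgradient inequality at $\frac12(p+p_1)$ and convexity of $u-k$ to obtain
	\begin{align*}
		u^*(x) - \langle p_1,x \rangle + u(p_1)
		&= u(p_1) - u(p) - \langle p_1 - p, x \rangle \\
		&\ge u(p_1) + u(p) - 2u\big( \tfrac12(p+p_1) \big) \\
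		&\ge k(0) + k(w) - 2k(w/2) \\
		&\ge b(0) + b(2w) - 2b(w) - \tfrac12 = \tfrac12 .
	\end{align*}
	Thus $u^*(x) \ge \ell(x)$, and the claim holds in both cases.

	Since $f \ge u^*$, it follows that $f^* \le u$ everywhere, and that $f^*(p) = u(p)$ and $Mf(p) = \p u(p)$ for $p \notin \Sigma_0$. The bound $f^* \le u$ makes $f^*$ finite and Mackey continuous. As $\Sigma_0$ has empty interior, $f^*=u$. So $f$ is admissible and has the required minimizer sets. Finally, $p_1$ minimizes $u$ on $T\R^n$ by (\ref{eq:crease}). The subdifferential sum rule gives $x \in \p u(p_1)$ with $\pi x = 0$. At this point $f(x) = \ell(x) = u^*(x) + \frac12 > f^{**}(x)$. Being proper and lower semi-continuous, $f$ cannot be convex.
\end{proof}

\section{The Main Theorem}

Lemma \ref{lem:structure} leads to the following criterion.

\begin{theorem} \label{thm:main}
	Let $X$ be a locally convex Hausdorff space, let $f \colon X \to (-\infty,\infty]$ satisfy \textup{(\ref{eq:H})} and let $\tau$ be any topology adapted to $f$, for instance the strong one. Let $D \subset \Omega$ meet every d.c.\ surface of $(X',\tau)$ contained in $\Omega$. Then the following are equivalent:
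	\begin{enumerate}[label = \textup{(\roman*)}]
		\item $Mf(p)$ is acyclic for every $p \in D$.
		\item $Mf(p) = \p f^*(p)$ for every $p \in \Omega$.
		\item $f^{**}(x) = \min_{y \in X} \big( f(y) + \sigma_\Omega(x-y) \big)$ for every $x \in X$.
	\end{enumerate}
	If $\dom Mf \subset \Omega$, they are also equivalent to
	\begin{enumerate}[label = \textup{(\roman*)}, start = 4]
		\item $f = f^{**}$ on all of $X$.
	\end{enumerate}
\end{theorem}

\textit{Remark:} The hypotheses of \cite[Thm.~1]{RS} imply both (\ref{eq:H}) and $\dom Mf \subset \Omega$, apart from the degenerate cases $f \equiv \infty$ and $\dom(\p f^*) = \emptyset$. The function $|x| + \sqrt{|x|}$ on $\R$ shows that (iv) does not follow from (i) without a further assumption. By (\ref{eq:model}), acyclicity cannot be weakened to connectedness, nor to the vanishing of cohomology in all degrees but one. Compactness cannot be replaced by norm lower semi-continuity and solvability. Indeed, every infinite-dimensional Hilbert space contains a non-convex Chebyshev set \cite{BS}, and the function equal to $\frac12\|x\|^2$ on that set and $\infty$ elsewhere has exactly one minimizer under every tilt.

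\begin{proof}
	All statements are invariant under tilting, so let $0 \in \Omega$. Then $f$ is inf-compact, and $tp \in \Omega$ for $p \in \dom(f^*)$ and $0 \le t < 1$.

	(i) $\implies$ (iii) and (iv): By Lemma \ref{lem:structure} with $O=\Omega$, the set $Mf(p)$ is convex for every $p \in \Omega$. Fix $x \in X$ and put $\varphi(p) = \langle p,x \rangle - f^*(p)$. By concavity of $\varphi$ along rays from $0$ we have $\sup_\Omega \varphi = f^{**}(x)$. The Fenchel--Young inequality therefore gives
	$$
	f(y) + \sigma_\Omega(x-y) \ge f^{**}(x) \qquad \text{for all } y \in X.
	$$
	Since also $f \ge f^{**}$, we may assume $f^{**}(x) < \infty$. Take $Q=\Omega$ to prove (iii). Take $Q = X'$ to prove (iv) when $\dom Mf \subset \Omega$. In both cases it suffices to find $y$ with
	\begin{equation} \label{eq:goal}
		f(y) + \sigma_Q(x-y) \le f^{**}(x),
	\end{equation}
	since for $Q=X'$ this forces $y=x$.

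	Let $P \subset Q$ be a polytope containing $0$. The upper semi-continuous function $\varphi$ attains its maximum over $P$ at some $p \in \dom(f^*)$. We claim that $p \in \Omega$. This needs proof only for $Q = X'$. For $0<t<1$ choose $y_t \in Mf(tp)$. From $\varphi(tp) \le \varphi(p)$ we get
	$$
	(1-t) \langle p,y_t \rangle \le f^*(p) - f^*(tp) \le (1-t) \langle p,x \rangle,
	$$
	and hence $f(y_t) = t \langle p,y_t \rangle - f^*(tp) \le \varphi(tp) \le f^{**}(x)$. By inf-compactness $y_t$ has a cluster point as $t \uparrow 1$. By lower semi-continuity this point minimizes $f-p$. So $p \in \dom Mf \subset \Omega$, as claimed.

	Maximality of $p$ and Proposition \ref{prop:basic}\,(iii) now show that
	$$
	\max_{q \in P} \ \min_{y \in Mf(p)} \langle q-p, x-y \rangle \le 0.
	$$
	Both sets are compact and convex. The minimax theorem provides $y \in Mf(p)$ with $\sigma_P(x-y) = \langle p,x-y \rangle$, so that $f(y) + \sigma_P(x-y) = \varphi(p) \le f^{**}(x)$. Thus the sets
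	$$
	\{ y \in X : f(y) + \sigma_P(x-y) \le f^{**}(x) \}
	$$
	are non-empty. They are closed, lie in the compact set $\{ f \le f^{**}(x) \}$ and decrease as $P$ runs through the directed family of polytopes with $0 \in P \subset Q$. So they have a common point, which satisfies (\ref{eq:goal}).

	(iii) $\implies$ (ii): Let $p \in \Omega$ and $x \in \p f^*(p)$, and let $y$ attain the minimum in (iii). Then
	$$
	0 = \big( f(y) + f^*(p) - \langle p,y \rangle \big) + \big( \sigma_\Omega(x-y) - \langle p,x-y \rangle \big).
	$$
	Both brackets are non-negative, so both vanish. The first gives $y \in Mf(p)$. The second gives $x=y$, because $\Omega - p$ is absorbent.

	Finally, (iv) implies (ii), and (ii) implies (i) because non-empty compact convex sets are acyclic.
\end{proof}

With Lemma \ref{lem:converse} we can now say exactly which sets of tilts detect convexity.

\begin{theorem} \label{thm:exact}
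	Let $X$ be a locally convex Hausdorff space and give $X'$ the Mackey topology. For $D \subset X'$ the following are equivalent:
	\begin{enumerate}[label = \textup{(\roman*)}]
		\item $D$ meets every d.c.\ surface of finite codimension.
		\item Every admissible $f$ with $Mf(p)$ acyclic for all $p \in D$ is convex.
		\item Every admissible $f$ with $Mf(p)$ convex for all $p \in D$ is convex.
	\end{enumerate}
	If $X$ is metrizable, in particular if it is a Banach space, they are also equivalent to
	\begin{enumerate}[label = \textup{(\roman*)}, start = 4]
		\item Every admissible $f$ for which \textup{(\ref{eq:problem})} has only one solution for each $p \in D$ is convex.
	\end{enumerate}
	If $X$ is complete, the admissible functions are precisely the proper functions all of whose tilts are inf-compact.
\end{theorem}

\begin{proof}
	An admissible function satisfies (\ref{eq:H}) with $\Omega = X'$, and the Mackey topology is adapted to it. So (i) $\implies$ (ii) by Theorem \ref{thm:main}. The implications (ii) $\implies$ (iii) $\implies$ (iv) are trivial. If $D$ misses a d.c.\ surface, Lemma \ref{lem:converse} refutes (iii), and also (iv) if $X$ is metrizable.

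	For the last assertion, let $f$ be proper with all tilts inf-compact. Then $f^*$ is finite, and we may assume $f \ge 0$. The set $S = \{ x/(1+f(x)) : x \in \dom(f) \}$ is relatively compact. To see this, let $x_\alpha$ be a universal net in $\dom(f)$. If $f(x_\alpha)$ has a finite limit, then $x_\alpha$ converges. If $f(x_\alpha) \to \infty$, then the inequalities $t \langle p,x_\alpha \rangle \le f(x_\alpha) + f^*(tp)$ for $t \in \R$ and $p \in X'$ show that $x_\alpha/(1+f(x_\alpha)) \to 0$. In either case the corresponding net in $S$ converges in $X$. As $X$ is complete, Krein's theorem makes the closed absolutely convex hull of $S$ compact. Its polar is a Mackey neighbourhood of $0$ on which $f^* \le 1$. Hence $f^*$ is Mackey continuous. The reverse implication was noted before Lemma \ref{lem:converse}.
\end{proof}

In finite dimensions only $D=X'$ qualifies, since points are d.c.\ surfaces. In infinite dimensions there are many more such sets.

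\begin{proposition} \label{prop:sets}
	Let $\tau$ be a Hausdorff locally convex topology on $X'$ and let $O \subset X'$ be open and convex. A set $D \subset O$ meets every d.c.\ surface contained in $O$ in each of these cases:
	\begin{enumerate}[label = \textup{(\roman*)}]
		\item $D$ is convex and dense in $O$.
		\item $(O \setminus D) + E$ has empty interior for every finite-dimensional subspace $E$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Let $\Sigma \subset O$ be as in (\ref{eq:surface}). The set $\Sigma + T\R^n = U + T\R^n$ is open, which settles case (ii).

	In case (i), put $\Psi(w+Ta) = a - \gamma(w)$ on the open convex set $O' = O \cap (U + T\R^n)$. This map is continuous with zero set $\Sigma$. Fix $p \in \Sigma$ and a simplex $S \subset \R^n$ with vertices $a_0,\dots,a_n$ such that $p + TS \subset O'$ and $S$ contains a ball $\{|a| \le \e\}$. We have $\Psi(p+Ta)=a$ on $S$. Choose $q_j \in D \cap O'$ close to $p+Ta_j$, and let $\lambda \colon S \to D \cap O'$ be affine with $\lambda(a_j) = q_j$. By compactness of $S$, we have $|a - \Psi(\lambda(a))| \le \e$ on $S$ once the $q_j$ are close enough. By Brouwer's theorem, $a \mapsto a - \Psi(\lambda(a))$ has a fixed point $a$, and then $\lambda(a) \in D \cap \Sigma$.
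\end{proof}

By (ii) and Baire's theorem, on an infinite-dimensional Banach space one may ignore any countable union of norm compact sets and norm closed affine subspaces of infinite codimension in $X'$. The set $D$ may even contain no segment at all. In $\ell^2$ every d.c.\ surface contains an arc, so a Bernstein set and its complement both satisfy Theorem \ref{thm:exact}\,(i).

We finish with the earlier results mentioned in the introduction. With ``convex'' in place of ``acyclic'', the next statement is the criterion of \cite{CHP}, which contains that of \cite{SR}.

\begin{corollary}
	Let $f$ be proper and lower semi-continuous, with $f^*$ finite and Mackey continuous at some point. Let $D$ be a convex, Mackey dense subset of $\dom(f^*)$ such that $Mf(p)$ is empty or acyclic for all $p \in D$. Then $f^{**}$ is the exact infimal convolution of $f$ and $\sigma_{\dom(f^*)}$. In particular, $f$ is convex if $\dom(f^*)$ is Mackey dense in $X'$.
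\end{corollary}

\begin{proof}
	Moreau's theorem, applied to $f^{**} \le f$, gives (\ref{eq:H}), and the Mackey topology is adapted to $f$. By Proposition \ref{prop:basic}\,(i) and Proposition \ref{prop:sets}\,(i), Theorem \ref{thm:main} applies to $D \cap \Omega$. It remains to note that $\sigma_\Omega = \sigma_{\dom(f^*)}$.
\end{proof}

Our last statement sharpens \cite[Thm.~1]{RS} in its own setting of unique minimizers. The conclusion concerns $f$ itself, and the growth assumption has become part of the equivalence.

\begin{corollary} \label{cor:unique}
	Let $X$ be a locally convex Hausdorff space and let $f$ be proper with at least one inf-compact tilt. Then $f$ is essentially strictly convex if and only if $\dom Mf = \core \dom Mf$ and every tilt of $f$ has at most one minimizer.
\end{corollary}

\begin{proof}
	$\impliedby$: We have $\emptyset \ne \dom Mf = \core \dom Mf \subset \Omega$. Theorem \ref{thm:main} with $D=\Omega$ gives $f=f^{**}$. Suppose that $f$ is affine on a non-degenerate segment in $\dom(\p f)$, and let $p$ be a subgradient at its midpoint. Then the whole segment minimizes $f-p$, which is excluded.

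	$\implies$: Each $Mf(p)$ is a convex subset of $\dom(\p f)$ on which $f$ is affine, so it has at most one point. By Moreau's theorem, $\Omega$ is the non-empty Mackey interior of $\dom(f^*)$, and $\Omega \subset \dom Mf$ by Proposition \ref{prop:basic}. Suppose $x \in Mf(p)$ with $p \notin \Omega$. Separation yields $0 \ne v \in X$ with $\langle q-p,v \rangle \le 0$ for all $q \in \dom(f^*)$. Then $x+v \in \p f^*(p) = Mf(p)$, a contradiction. Hence $\dom Mf = \Omega$, and this open set equals its core.
\end{proof}

Under the hypotheses of \cite[Thm.~1]{RS}, with $f$ proper and $\dom(\p f^*) \ne \emptyset$, we have
$$
\dom Mf \subset \dom(\p f^*) \subset \Omega \subset \dom Mf .
$$
By Corollary \ref{cor:unique}, uniqueness of minimizers is then equivalent to $f=f^{**}$ being essentially strictly convex, with no Banach space structure on $X$.

\end{document}
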